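# MAXIMUM NORM ERROR ANALYSIS OF SEMILINEAR ELLIPTIC CONTROL PROBLEMS WITH $L^1$ COST FUNCTIONAL ON ROUGH DOMAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite element approximations of semilinear elliptic control problems with box constraints, a Tikhonov term, and an $L^1$ cost are studied on domains of dimension $n=2,3$ that need be neither convex nor smooth. The leading coefficients are Lipschitz, the solution satisfies the usual second-order sufficient condition, and the meshes are shape regular and approximate the domain from inside. On quasi-uniform meshes, piecewise constant controls are shown to converge uniformly with order $h$ in every bounded Lipschitz domain and every finite intersection of such domains. For these domains, and for every bounded simply connected plane domain, graded meshes with $O(h^{-n})$ elements are constructed on which control, subgradient, state, and adjoint state all converge uniformly with order $h$. The variational discretization is also analyzed. Examples show that a capacity density condition alone suffices neither for the first result nor, in three dimensions, for the second.

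**Key words.** optimal control of partial differential equations, sparse controls, maximum norm error estimates, Lipschitz domains, fractal boundaries, graded meshes

**AMS subject classifications.** 35J61, 49K20, 49M25, 65N15

## 1. Introduction.

This paper deals with the optimal control of a semilinear elliptic Dirichlet problem when the cost contains the $L^1$ norm of the control. This term makes optimal controls vanish on part of the domain, and pointwise error estimates tell us how reliably a computation locates that part. For piecewise constant controls and piecewise linear states, Casas, Herzog, and Wachsmuth [9, Theorem 4.10 and Corollary 4.11] proved under a second-order sufficient condition that

$$\|\bar u-\bar u_h\|_{L^\infty}+\|\bar\lambda-\bar\lambda_h\|_{L^\infty}+\|\bar y-\bar y_h\|_{L^\infty}+\|\bar\varphi-\bar\varphi_h\|_{L^\infty}\le Ch.\tag{1.1}$$

Here $\bar u$ is the control, $\bar\lambda$ the subgradient of the $L^1$ norm, $\bar y$ the state, and $\bar\varphi$ the adjoint state. Their error analysis is carried out for convex domains of class $C^{1,1}$ and convex polygons, and it rests on global $W^{2,p}$ regularity with $p>n$. One reentrant corner destroys this regularity. In a three-dimensional Lipschitz domain, solutions may be Hölder continuous only with a very small exponent.

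We keep the hypotheses of [9] on the data, the second-order condition, and the finite elements, and we dispense with global regularity. Our first main result, Theorem 4.11, states that

$$\|\bar u-\bar u_h\|_{L^\infty(\Omega)}\le Ch$$

on *quasi-uniform* inner triangulations of any bounded Lipschitz domain in two or three dimensions. Finite intersections of such domains are allowed too. No refinement is needed, although the states may converge much more slowly. This is an effect of sparsity: the continuous and discrete controls vanish in a fixed neighborhood of the boundary. The delicate point is to prove this for the discrete controls without a discrete maximum principle.

Our second main result, Theorem 4.12, recovers the whole of (1.1) on graded meshes with $O(h^{-n})$ elements. There is no logarithmic loss in the error or in the number of elements, and the order is optimal. The theorem holds for the domains just mentioned and for every bounded simply connected plane domain, whatever its boundary. Since such domains have no list of corners and edges toward which to refine, we grade the mesh by weights obtained from linear Dirichlet problems. The central step is a summability property of these weights, Lemma 4.7.

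We now compare these results with earlier work. The $L^1$ cost was studied for linear equations in [27], with error estimates in [28]. The analysis of [9], which extends that of [4] for differentiable costs, has been continued for piecewise linear controls [10], for problems without Tikhonov term [11], and for fractional operators [7]. The closest result we know for nonconvex domains is due to Apel, Rösch, and Sirch [2]. They obtain maximum norm estimates for linear-quadratic problems on plane polygons, using meshes graded at the corners; see [1] for Neumann boundary value problems and [3] for $L^2$ estimates for control problems in three dimensions. We know of no published estimate of type (1.1) for general Lipschitz domains, nonconvex polyhedra, or fractal boundaries.

For linear equations, maximum norm stability is available on quasi-uniform meshes of polygons [25] and convex polyhedra [20]. The results of [14, 16] for nonconvex polyhedra require nonobtuse meshes. These works do not cover our situation, so we prove the linear estimates that we need. We borrow several ideas: Campanato iteration for finite elements [15], stopped at the mesh scale as in homogenization [5]; superapproximation in the form of [12]; slowly varying mesh sizes [13]; and interpolation of a regularized Green function [22]. We also use Savaré's translation argument [23], which was applied to domain perturbations in [24], and refinement by thresholding, which goes back to [8].

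Section 2 contains the hypotheses and some estimates near the boundary. The optimality conditions are recalled in section 3. The two main theorems are proved in section 4, and the variational discretization is treated in section 5. The examples of section 6 show the role of the geometric hypotheses.

## 2. Setting of the problem and boundary estimates.

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a nonempty bounded open set with boundary $\Gamma$, and put $d(x)=\operatorname{dist}(x,\mathbb R^n\setminus\Omega)$. We study

$$\min_{u\in U_{ad}}J(u)=F(u)+\mu j(u),\qquad U_{ad}=\{u\in L^2(\Omega):\alpha\le u\le\beta\text{ a.e.}\},\tag{P}$$

where

$$F(u)=\int_\Omega L(x,y_u)\,dx+\frac\nu2\int_\Omega u^2\,dx,\qquad j(u)=\int_\Omega|u|\,dx,$$

and $y_u\in H_0^1(\Omega)$ solves

$$Ay+a(x,y)=u\quad\text{in }\Omega.\tag{2.1}$$

The operator $A$ is given by the form $\mathfrak a(y,z)=\int\sum_{i,j}a_{ij}\,\partial_iy\,\partial_jz\,dx$, which need not be symmetric. A term $a_0y$ with $0\le a_0\in L^\infty(\Omega)$ can be included in $a$.

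States, controls, and right-hand sides are extended by zero. We write $\|\cdot\|_q$ and $\|\cdot\|_{q,U}$ for the norms of $L^q(\mathbb R^n)$ and $L^q(U)$, and $(\cdot,\cdot)$ for the $L^2$ product. If $B=B(x,r)$, then $cB=B(x,cr)$.

A bounded open set $D$ has a *thick complement* if it satisfies the capacity density condition

$$\operatorname{cap}\big(\bar B(x,r)\setminus D,\,B(x,2r)\big)\ge c_D\,r^{n-2}\qquad\forall x\notin D,\ \forall r>0\tag{2.2}$$

for some $c_D>0$. This property is preserved by finite intersections. It holds for Lipschitz domains, that is, domains that are locally epigraphs of Lipschitz functions. It also holds for bounded simply connected plane domains, because their complements are connected and unbounded.

We say that $\Omega$ is *of class $\mathcal L$* if it is the intersection of finitely many bounded Lipschitz domains. This class contains, for instance, the interior of any finite union of closed simplices, Lipschitz or not.

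*Assumption 1.* The set $\Omega$ has a thick complement. The $a_{ij}$ are Lipschitz on $\bar\Omega$ for the Euclidean distance, and $\sum a_{ij}(x)\xi_i\xi_j\ge\Lambda|\xi|^2$ with $\Lambda>0$.

*Assumption 2.* The Carathéodory function $a$ is of class $C^2$ in $y$, with $\partial_ya\ge0$ and $a(\cdot,0)\in L^{\bar p}(\Omega)$ for some $n<\bar p<\infty$. For each $M>0$, $\partial_ya$ and $\partial_y^2a$ are bounded on $\Omega\times[-M,M]$.

*Assumption 3.* We have $-\infty<\alpha<0<\beta<\infty$ and $\mu,\nu>0$. The Carathéodory function $L$ is of class $C^2$ in $y$, with $L(\cdot,0)\in L^1(\Omega)$. For each $M>0$ there is $\psi_M\in L^{\bar p}(\Omega)$ such that $|\partial_yL|+|\partial_y^2L|\le\psi_M$ for $|y|\le M$.

These assumptions hold throughout. Apart from the condition on $\Omega$, they are those of [9]. We extend the $a_{ij}$ to bounded, Lipschitz, uniformly elliptic coefficients on $\mathbb R^n$, and we set

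$$p=\bar p\ \text{ if }n=2,\qquad p=\min\{\bar p,6\}\ \text{ if }n=3,\qquad s=2-\frac np\in(1,2).$$

Let $S_D$ and $S_D^*$ be the solution operators of $A$ and $A^*$ in $H_0^1(D)$, and let $d_D$ be the distance to $\mathbb R^n\setminus D$. The index is omitted when $D=\Omega$. Every estimate for $A$ and $S$ below also holds for $A^*$ and $S^*$.

We begin with classical local estimates.

**LEMMA 2.1.** *Let $D$ satisfy (2.2). There are $\gamma\in(0,1/2)$ and $C$, depending only on $n$, $c_D$, and the ellipticity bounds, with the following property. Let $B=B(x,r)$ be any ball, let $v\in H_0^1(D)$, and suppose that $Av=f$ in $D\cap B$ with $f\in L^q$, $2\le q\le\infty$. Then $v$ is continuous in $B$, vanishes on $B\setminus D$, and*

$$\|v\|_{\infty,\frac12B}+r^\gamma|v|_{C^{0,\gamma}(\frac12B)}+r^{1-n/2}\|\nabla v\|_{2,\frac12B}\le C\big(r^{-n}\|v\|_{1,B}+r^{2-n/q}\|f\|_{q,D\cap B}\big).\tag{2.3}$$

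*If $f=0$, then*

$$\operatorname*{osc}_{B(x,\rho)}v\le C(\rho/r)^\gamma\,r^{1-n/2}\|\nabla v\|_{2,B}\qquad\text{for }\rho\le r/4.\tag{2.4}$$

*If $B\subset D\subset\Omega$ and $q\in\{2,p\}$, then, with $C$ depending also on $p$, $\operatorname{diam}\Omega$, and the Lipschitz constants of the coefficients,*

$$r^{2-n/q}\|D^2v\|_{q,\frac12B}\le C\big(r^{-n}\|v\|_{1,B}+r^{2-n/q}\|f\|_{q,B}\big).\tag{2.5}$$

*For $q=p$, the same bound holds for $r\|\nabla v\|_{\infty,\frac12B}$.*

Estimate (2.3) combines Caccioppoli's inequality, the De Giorgi–Nash–Moser theorem, and the Wiener boundary estimate; see [17, sections 8.6–8.10] and [18, Chapter 6]. To obtain (2.4), one uses Poincaré's inequality for $v$ minus its mean if $\frac12B\subset D$, and its capacitary version [21, Chapter 14] otherwise. For (2.5), see [17, Theorem 9.11].

In particular, $S:L^2(\Omega)\to C^{0,\gamma}(\mathbb R^n)$ is bounded. By duality, so is $S:L^1(\Omega)\to L^2(\Omega)$. Moreover,

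$$|Sf|\le Cd^\gamma\|f\|_2,\qquad\|S\chi_{B(x,t)}\|_\infty\le Ct^2(1+|\log t|).\tag{2.6}$$

The second inequality follows by comparison with the Green function of a large ball. We also recall that $|v|\le S|f|$ whenever $v\in H_0^1(\Omega)$ solves $Av+cv=f$ with $0\le c\in L^\infty(\Omega)$.

The next two lemmas measure solutions in a boundary layer.

**LEMMA 2.2.** *If $D$ satisfies (2.2), then for all $t>0$*

$$0\le S_D\chi_{\{d_D<t\}}\le Ct^2,\qquad\int_{\{d_D<t\}}|S_Df|\,dx\le Ct^2\|f\|_1,$$

*where $C$ has the same dependence as in (2.3).*

*Proof.* Let $w=S_D\chi_{\{d_D<t\}}$ and $M=\sup_{\{d_D\le t\}}w$. Testing with $(w-M)^+$ shows that $w\le M$ everywhere. If $d_D(x)\le t$ and $R\ge4$, then $w$ has a zero at distance at most $t$ from $x$. Hence (2.3) on $B(x,Rt)$ gives

$$w(x)\le CR^{-\gamma}(M+R^2t^2).$$

Choosing $R$ with $CR^{-\gamma}\le1/2$ proves the first assertion. The second follows by duality from the first one for $S_D^*$. □

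**LEMMA 2.3.** *If $\Omega$ is of class $\mathcal L$, then for all $t>0$ and $f\in L^2(\Omega)$*

$$\int_{\{d<t\}}|Sf|^2\,dx\le Ct^3\|f\|_2\|f\|_{6/5}.\tag{2.7}$$

*Proof.* If $\Omega=\bigcap_i\Omega_i$, then $d=\min_id_{\Omega_i}$ and $|Sf|\le S_{\Omega_i}|f|$. We may therefore assume that $\Omega$ is Lipschitz. The function $y=Sf$ satisfies $\|\nabla y\|_2\le C\|f\|_{6/5}\le C\|f\|_2$, so only small $t$ matter.

We use the translation argument of [23]. By a partition of unity, it suffices to estimate $v=\zeta y$, where the smooth function $\zeta$ is compactly supported in a chart in which $\Omega=\{x_n>\phi(x')\}$. Let $\mathfrak a_0$ be the symmetric part of $\mathfrak a$. After integration by parts, the skew-symmetric part is a first-order operator with bounded coefficients. Thus $\mathfrak a_0(v,z)=(\tilde f,z)$ for all $z\in H_0^1(\Omega)$, with $\|\tilde f\|_2\le C\|f\|_2$.

For small $\tau>0$, the translate $v_\tau=v(\cdot-\tau e_n)$ belongs to $H_0^1(\Omega)$. Since the coefficients are Lipschitz,

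$$\begin{aligned}\mathfrak a_0(v_\tau-v,v_\tau-v)&=\mathfrak a_0(v_\tau,v_\tau)-\mathfrak a_0(v,v)-2(\tilde f,v_\tau-v)\\&\le C\tau\big(\|\nabla v\|_2+\|\tilde f\|_2\big)\|\nabla v\|_2\le C\tau\|f\|_2\|f\|_{6/5}.\end{aligned}$$

The translate vanishes on $U_\tau=\{\phi<x_n<\phi+\tau\}$. Poincaré's inequality in the variable $x_n$ gives

$$\|v\|_{2,U_\tau}^2\le\tau^2\|\nabla v\|_{2,U_\tau}^2\le C\tau^3\|f\|_2\|f\|_{6/5}.$$

Finally, $\operatorname{supp}\zeta\cap\{0<d<t\}\subset U_{Ct}$. □

## 3. First- and second-order conditions.

The optimality theory of [9, section 3] does not depend on smoothness of the boundary. We recall the part that we need and derive a stability estimate from it.

By monotonicity and truncation, (2.1) has a unique bounded solution for each $u\in L^2(\Omega)$. The implicit function theorem, applied to $y=S(u-a(\cdot,y))$ in $C(\bar\Omega)$, shows that $u\mapsto y_u$ is of class $C^2$. Its derivative $v\mapsto z_v$ is compact from $L^2(\Omega)$ to $C(\bar\Omega)$. Let $\varphi_u\in H_0^1(\Omega)$ solve

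$$A^*\varphi+\partial_ya(x,y_u)\varphi=\partial_yL(x,y_u).$$

Then $F$ is of class $C^2$ on $L^2(\Omega)$, with

$$F'(u)v=(\varphi_u+\nu u,v),\qquad F''(u)v^2=\nu\|v\|_2^2+\int_\Omega\big(\partial_y^2L(x,y_u)-\varphi_u\,\partial_y^2a(x,y_u)\big)z_v^2\,dx.$$

For $u\in U_{ad}$, the functions $Ay_u$ and $A^*\varphi_u$ are bounded in $L^p(\Omega)$. Subtracting the equations gives

$$\|y_u-y_v\|_\infty+\|\varphi_u-\varphi_v\|_\infty\le C\|u-v\|_2\qquad\forall u,v\in U_{ad}.\tag{3.1}$$

The minimizer of $v\mapsto tv+\frac\nu2v^2+\mu|v|$ over $[\alpha,\beta]$ is

$$\Psi(t)=\operatorname{Proj}_{[\alpha,\beta]}\Big(-\frac1\nu\big[t-\operatorname{Proj}_{[-\mu,\mu]}(t)\big]\Big).$$

This function has Lipschitz constant $1/\nu$ and vanishes exactly on $[-\mu,\mu]$. A local minimum $\bar u$, with state $\bar y$ and adjoint state $\bar\varphi$, satisfies

$$\mathcal D(u):=F'(\bar u)(u-\bar u)+\mu\big(j(u)-j(\bar u)\big)\ge0\qquad\forall u\in U_{ad}.$$

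This is equivalent to the first of the formulas

$$\bar u=\Psi(\bar\varphi),\qquad\bar\lambda=\operatorname{Proj}_{[-1,1]}(-\bar\varphi/\mu).\tag{3.2}$$

The second gives the associated subgradient of $j$; see [9, Corollary 3.2]. By (2.6), $\bar u$ has compact support in $\Omega$. By Lemma 2.1, it is therefore Lipschitz.

The critical cone $C_{\bar u}$ consists of those $v\in L^2(\Omega)$ for which

$$v\ge0\text{ where }\bar u=\alpha,\qquad v\le0\text{ where }\bar u=\beta,\qquad F'(\bar u)v+\mu j'(\bar u;v)=0.$$

The sufficient condition of [9] is

$$F''(\bar u)v^2>0\qquad\forall v\in C_{\bar u}\setminus\{0\}.\tag{3.3}$$

**THEOREM 3.1.** *Let $\bar u$ satisfy (3.2) and (3.3). There are $\rho,\delta>0$ such that the following statements hold for all $u\in U_{ad}$ with $\|u-\bar u\|_2\le\rho$:*

1. *$J(u)\ge J(\bar u)+\delta\|u-\bar u\|_2^2$.*
2. *If $u=\Psi(\varphi_u+r)$ with $r\in L^2(\Omega)$, then $\delta\|u-\bar u\|_2\le\|r\|_2$.*

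*Proof.* Following [9, Theorem 3.8], we claim that for some $\tau>0$ every $v=u-\bar u$, $u\in U_{ad}$, satisfies

$$\mathcal D(u)\ge\tau\|v\|_2\qquad\text{or}\qquad F''(\bar u)v^2\ge\tau\|v\|_2^2.$$

Otherwise, normalization and the convexity of $j$ yield $v_k\rightharpoonup v$, with $\|v_k\|_2=1$, satisfying the sign conditions of $C_{\bar u}$ and

$$F'(\bar u)v_k+\mu j'(\bar u;v_k)\le1/k,\qquad F''(\bar u)v_k^2\le1/k.$$

The first functional is convex and continuous. By (3.2), it is nonnegative under the sign conditions. Hence $v\in C_{\bar u}$. Weak lower semicontinuity gives $F''(\bar u)v^2\le0$, so $v=0$. Compactness of $v\mapsto z_v$ now implies $F''(\bar u)v_k^2\to\nu$, a contradiction.

Consequently, for small $\|v\|_2$ and $c\in\{1/2,1\}$,

$$\mathcal D(u)+c\,F''(\bar u)v^2\ge\tfrac\tau2\|v\|_2^2.$$

For $c=1/2$, the left-hand side equals $J(u)-J(\bar u)+o(\|v\|_2^2)$, which proves statement 1. If $u=\Psi(\varphi_u+r)$, the minimizing property of $\Psi$ gives

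$$F'(u)v+(r,v)+\mu\big(j(u)-j(\bar u)\big)\le0.$$

For $c=1$, the left-hand side of the preceding estimate is then at most $\|r\|_2\|v\|_2+o(\|v\|_2^2)$. This proves statement 2. □

## 4. Finite element approximation of (P).

Let $\mathcal T_h$ be a conforming triangulation by closed simplices, and let $\Omega_h$ be the interior of their union. The local mesh size is described by a function $\ell=\ell_h:\mathbb R^n\to(0,\infty)$. Put $K=|\log h|^\kappa$, where $\kappa>0$ will be fixed after Lemma 4.2. We call a family of meshes *admissible* if the following conditions hold with $c_0,b>0$ independent of $h$.

(i) Each $T\in\mathcal T_h$ has diameter at most $\min_T\ell$ and contains a ball of radius $c_0\max_T\ell$.

(ii) $\{d>\ell\}\subset\Omega_h\subset\Omega$.

(iii) $h^b\le\ell\le h$, and $\ell$ has Lipschitz constant at most $1/K$.

An admissible family is *quasi-uniform* if $\ell\equiv h$. The meshes of [9] are of this kind. Throughout, $h$ is sufficiently small; in particular, $K\ge100$ and $Kh\le1$. Constants do not depend on $h$.

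Every function satisfying (iii) is the size function of an admissible mesh, with $c_0$ depending only on $n$. This follows from the usual quadtree construction; cf. [6]. Take the maximal dyadic cubes $Q$ with $\operatorname{diam}Q\le\min_Q\ell$. They satisfy $\max_Q\ell<3\operatorname{diam}Q$, so the sides of touching cubes differ by a factor of at most two. Split the edges at all cube vertices, cone from the centers of the minimal faces if $n=3$, and then cone from the centers of the cubes. Finally, keep the simplices contained in $\Omega$. For any admissible mesh, (i) gives

$$\#\mathcal T_h\le C\int_\Omega\ell^{-n}\,dx.\tag{4.1}$$

Let $Y_h\subset H_0^1(\Omega)$ consist of the continuous functions that are affine on each element and zero outside $\Omega_h$. The discrete state $y_h(u)\in Y_h$ and adjoint state $\varphi_h(u)\in Y_h$ are the unique solutions of

$$\mathfrak a(y_h,z_h)+(a(\cdot,y_h),z_h)=(u,z_h),\qquad\mathfrak a(z_h,\varphi_h)+(\partial_ya(\cdot,y_h)\varphi_h,z_h)=(\partial_yL(\cdot,y_h),z_h)$$

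for all $z_h\in Y_h$. Define $J_h$ by replacing $y_u$ with $y_h(u)$ in $J$. Let $\Pi_hv$ equal the mean of $v$ on each element and zero outside $\Omega_h$. The discrete problem is

$$\min\{J_h(u_h):u_h\in U_{ad},\ u_h=\Pi_hu_h\}.\tag{P$_h$}$$

As in [9, (4.4)], a local minimum $\bar u_h$, with state $\bar y_h$, adjoint state $\bar\varphi_h$, and subgradient $\bar\lambda_h$, satisfies

$$\bar u_h=\Psi(\Pi_h\bar\varphi_h),\qquad\bar\lambda_h=\operatorname{Proj}_{[-1,1]}(-\Pi_h\bar\varphi_h/\mu).\tag{4.2}$$

We denote the Galerkin approximations of $S$ and $S^*$ in $Y_h$ by $S_h$ and $S_h^*$, and set

$$E_q(h)=\sup_{\|f\|_p\le1}\big(\|(S-S_h)f\|_q+\|(S^*-S_h^*)f\|_q\big),\qquad q\in\{2,\infty\}.$$

The first two subsections estimate these quantities. The last two return to the control problem.

### 4.1. Pointwise estimates for linear equations.

For $v\in H^1(\mathbb R^n)$, define

$$[v](x)=\ell(x)^{1-n/2}\|\nabla v\|_{2,B(x,\ell(x))}.$$

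By (iii) and Fubini's theorem, $\int\ell(x)^{-n}\|g\|_{1,B(x,c\ell(x))}\,dx$ is comparable to $\|g\|_1$ for $1\le c\le6$. In particular,

$$\int|\nabla v||\nabla z|\,dx\le C\int\ell^{-2}[v][z]\,dx.\tag{4.3}$$

For continuous $v$, let $I_hv\in Y_h$ agree with $v$ at the vertices lying in $\Omega_h$. Suppose that $v=Sf$, and write $\ell=\ell(x)$. The elements meeting $B(x,\ell)$ lie in $B(x,3\ell)$. Thus (2.3) and an inverse inequality give, at every $x$ and for $2\le q\le\infty$,

$$|v-I_hv|(x)+[v-I_hv](x)\le C\big(\ell^{-n}\|v\|_{1,B(x,6\ell)}+\ell^{2-n/q}\|f\|_{q,B(x,6\ell)}\big).\tag{4.4}$$

If $d(x)\ge40\ell$, then $B(x,3\ell)\subset\Omega_h$. Standard interpolation estimates then give, for $q\in\{2,p\}$,

$$|v-I_hv|(x)+[v-I_hv](x)\le C\ell^{2-n/q}\|D^2v\|_{q,B(x,3\ell)}.\tag{4.5}$$

**LEMMA 4.1.** *Fix $c\in(0,1]$. If $B_0=B(x_0,c\ell(x_0))\subset\Omega$ and $g=S^*(\chi_{B_0}/|B_0|)$, then*

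$$\int\ell^{-2}[g-I_hg]\,dx\le C|\log h|^2.$$

*Proof.* Put $\varrho(x)=\min\{d(x),|x-x_0|\}$. We first show that

$$\int\ell^{-2}[g-I_hg]\,dx\le C+C\int\frac g{(\varrho+h^b)^2}\,dx.\tag{4.6}$$

On $\{\varrho<40\ell\}$, we use (4.4) with $q=\infty$. For such $x$, we have $\varrho+h^b\le47\ell(x)$ on $B(x,6\ell(x))$. By Fubini's theorem, the first term of (4.4) contributes at most the last term of (4.6). The second vanishes unless $|x-x_0|\le8\ell(x_0)$, and it contributes a constant.

Cover $\{\varrho\ge40\ell\}$ by balls $B_i=B(x_i,\varrho(x_i)/20)$, centered in this set, such that the balls $10B_i$ have bounded overlap. This is possible because $\varrho$ is 1-Lipschitz. We have $10B_i\subset\Omega\setminus B_0$. By (4.5), the Cauchy–Schwarz inequality, Fubini's theorem, and (2.5),

$$\int_{B_i\cap\{\varrho\ge40\ell\}}\ell^{-2}[g-I_hg]\,dx\le C|B_i|^{1/2}\|D^2g\|_{2,5B_i}\le C\varrho(x_i)^{-2}\|g\|_{1,10B_i}.$$

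Summation proves (4.6).

Lemma 2.2 and the dual form of the second inequality in (2.6) yield

$$\int_{\{\varrho<t\}}g\,dx\le Ct^2(1+|\log t|).$$

Splitting the last integral of (4.6) into $O(|\log h|)$ dyadic layers completes the proof. □

We next consider functions $v_h\in Y_h$ satisfying

$$\mathfrak a(v_h,z_h)=(\mathbf f,\nabla z_h)\qquad\forall z_h\in Y_h\tag{4.7}$$

for some $\mathbf f\in L^2(\Omega)^n$. For a fixed center $x\in\mathbb R^n$, write

$$B_r=B(x,r),\qquad\Phi(r)=r^{1-n/2}\|\nabla v_h\|_{2,B_r},\qquad\Theta(r)=r^{1-n/2}\|\mathbf f\|_{2,B_r}.$$

**LEMMA 4.2.** *There are $\theta\in(0,1/20)$ and $C_0\ge8/\theta$, depending only on $A$, $\Omega$, and $c_0$, such that the following statements hold whenever (4.7) is satisfied, $r\le1$, and $\ell\le2\ell(x)$ on $B_r$.*

1. *If $r\ge24\ell(x)$, then*
$$\Phi(r/3)\le C\big(r^{-n/2}\|v_h-c\|_{2,B_r}+\Theta(r)\big)\tag{4.8}$$
*for $c=0$, and for every $c\in\mathbb R$ if $B_r\subset\Omega_h$.*
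2. *If $r\ge C_0\ell(x)$, then*
$$\Phi(\theta r)\le\tfrac12\Phi(r)+C\Theta(r).\tag{4.9}$$

*Proof.* Let $V=v_h-c$. Choose $\zeta\in C_c^\infty(B_{2r/3})$ with $0\le\zeta\le1$, $\zeta=1$ on $B_{r/3}$, and $|D^i\zeta|\le Cr^{-i}$. The elements meeting its support lie in $B_r$. Since $\zeta^2V$ vanishes outside $\Omega_h$, the function $z_h=I_h(\zeta^2V)$ is its Lagrange interpolant. On an element $T$ of diameter $h_T$, the function $V$ is affine, so

$$\|\nabla(\zeta^2V-z_h)\|_{2,T}\le C\frac{h_T}r\big(r^{-1}\|V\|_{2,T}+\|\zeta\nabla V\|_{2,T}\big),\qquad h_T\|\nabla V\|_{2,T}\le C\|V\|_{2,T}.$$

Inserting these bounds into $\mathfrak a(v_h,\zeta^2V)=\mathfrak a(v_h,\zeta^2V-z_h)+(\mathbf f,\nabla z_h)$ gives

$$\|\zeta\nabla V\|_2^2\le C\big(r^{-1}\|V\|_{2,B_r}+\|\mathbf f\|_{2,B_r}\big)\big(r^{-1}\|V\|_{2,B_r}+\|\zeta\nabla V\|_2\big).$$

Young's inequality proves (4.8).

For (4.9), rescale to $r=1$. This preserves (2.2) and does not increase the Lipschitz constants of the coefficients. Let $\ell_0\le1/C_0$ be the rescaled value of $\ell(x)$. The set $D=\Omega\cap B_1$, which we may assume nonempty, satisfies (2.2) with a uniform constant. Define $w\in H_0^1(D)$ by

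$$\mathfrak a(w,\chi)=\mathfrak a(v_h,\chi)\qquad\forall\chi\in H_0^1(D).$$

Then $v=v_h-w\in H_0^1(\Omega)$ satisfies $Av=0$ in $D$ and $\|\nabla v\|_{2,B_1}\le C\Phi(1)$.

We estimate $w$ by duality. Let $z=S_D^*w$, so that $|z|\le Cd_D^\gamma\|w\|_2$. Put $\tau=\ell_0^{1/3}$, which is at least $8\ell_0$ if $C_0$ is large. Choose a new cutoff $\zeta$ that vanishes on $\{d_D\le\tau\}$, equals one on $\{d_D\ge3\tau\}$, and satisfies $|D^i\zeta|\le C\tau^{-i}$. Testing the equation of $z$ with $(1-\zeta)^2z$ and using Lemma 2.2, we find

$$\|\nabla((1-\zeta)z)\|_2^2\le C\int_{\{d_D<3\tau\}}\big(\tau^{-2}z^2+|wz|\big)\,dx\le C\tau^\gamma\|w\|_2^2.$$

The function $\zeta z$ has compact support in $D\cap\Omega_h$, and $\|A^*(\zeta z)\|_2\le C\tau^{-2}\|w\|_2$. Interior regularity gives the same bound for $\|D^2(\zeta z)\|_2$. Hence $z_h=I_h(\zeta z)$ is supported in $D$ and

$$\|\nabla(z-z_h)\|_2\le C\big(\tau^{\gamma/2}+\ell_0\tau^{-2}\big)\|w\|_2\le C\ell_0^{\gamma/6}\|w\|_2.$$

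From $\|w\|_2^2=\mathfrak a(v_h,z-z_h)+(\mathbf f,\nabla z_h)$, we conclude that

$$\|w\|_2\le C\big(\ell_0^{\gamma/6}\Phi(1)+\Theta(1)\big).$$

If $d(x)>4\theta$, then $B_{3\theta}\subset\Omega_h$, and we take $c=v(x)$. Otherwise $v$ has a zero in $\bar B_{4\theta}$, and we take $c=0$. In both cases, (2.4) gives $|v-c|\le C\theta^\gamma\Phi(1)$ on $B_{3\theta}$. Applying (4.8) with radius $3\theta$, we obtain

$$\Phi(\theta)\le C\theta^\gamma\Phi(1)+C\theta^{-n/2}\big(\ell_0^{\gamma/6}\Phi(1)+\Theta(1)\big).$$

It remains to choose first $\theta$ small and then $C_0$ large. □

We now fix $\gamma_1=\log2/|\log\theta|$ and $\kappa=3/\gamma_1$. Thus $K^{-\gamma_1}=|\log h|^{-3}$.

**PROPOSITION 4.3.** *On admissible meshes, $y=Sf$ and $y_h=S_hf$, with $f\in L^2(\Omega)$, satisfy*

$$\|y-y_h\|_\infty\le CK|\log h|^2\,\delta_h,\qquad\delta_h=\sup_{\mathbb R^n}\big(|y-I_hy|+[y-I_hy]\big).$$

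*Proof.* The function $v_h=y_h-I_hy$ satisfies (4.7) with $|\mathbf f|\le C|\nabla(y-I_hy)|$. Put $V=\|v_h\|_\infty$, and assume $V>0$.

Fix $x$ and let $R=K\ell(x)/2$. On $B_R$, we have $\ell(x)/2\le\ell\le2\ell(x)$. Covering $B_r$ by balls of the local mesh size gives $\Theta(r)\le CK\delta_h$ for $\ell(x)\le r\le R$. By (4.8), $\Phi(R/3)\le C(V+K\delta_h)$. Iterate (4.9) until the radius lies in $[\theta C_0\ell(x),C_0\ell(x))$. The number $m$ of steps satisfies $2^{-m}\le CK^{-\gamma_1}$. Therefore

$$[v_h](x)\le C\big(|\log h|^{-3}V+K\delta_h\big)\qquad\forall x\in\mathbb R^n.$$

Choose $x_0$ with $|v_h(x_0)|=V$. By an inverse inequality, $v_h$ has constant sign and modulus at least $V/2$ on $B_0=B(x_0,c\ell(x_0))$, for a fixed $c\in(0,1]$. In particular, $B_0\subset\Omega_h$. With $g$ from Lemma 4.1, Galerkin orthogonality and (4.3) give

$$\frac V2\le\delta_h+|\mathfrak a(y-y_h,g-I_hg)|\le\delta_h+C|\log h|^2\big(|\log h|^{-3}V+K\delta_h\big).$$

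For small $h$, the term containing $V$ on the right can be absorbed. □

The same decay estimate gives an interior bound of the type proved in [26] for smooth coefficients.

**LEMMA 4.4.** *On quasi-uniform meshes, for every compact $\omega\subset\Omega$ and $f\in L^p(\Omega)$,*

$$\|(S-S_h)f\|_{\infty,\omega}\le C_\omega\big(h\|f\|_p+\|(S-S_h)f\|_2\big).$$

*Proof.* Denote the expression in parentheses by $e$, and keep the notation $y$, $v_h$, $\mathbf f$ of the preceding proof. Let $x\in\omega$ and $R=\frac14\min\{1,\operatorname{dist}(\omega,\Gamma)\}$. By (2.5) and interpolation,

$$\|y-I_hy\|_{\infty,B_R}+\|\mathbf f\|_{p,B_R}\le Ce.$$

Hence $\Theta(r)\le Cer^{1-n/p}$ for $r\le R$, and (4.8) gives $\Phi(R/3)\le Ce$.

Put $r_i=\theta^iR/3$, and let $m$ be the first index with $r_m<C_0h$. Since $p>n$, summing (4.9) yields $\sum_{i=0}^m\Phi(r_i)\le Ce$. By Poincaré's inequality, the means of $v_h$ over $B_{r_i}$ and $B_{r_{i+1}}$ differ by at most $C\Phi(r_i)$. Since $8h\le r_m<C_0h$, Poincaré's inequality and an inverse inequality show that $v_h(x)$ differs from the last mean by at most $C\Phi(r_m)$. The first mean is bounded by $Ce$. Thus $|v_h(x)|\le Ce$. □

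### 4.2. Quasi-uniform and graded meshes.

For $k\ge1$, put $t_k=2^{1-k}\operatorname{diam}\Omega$, and let $Z_k$ be a maximal $t_k$-separated subset of $\Gamma$. For $\xi\in Z_k$, set

$$B_{k\xi}=B(\xi,10t_k),\qquad X_{k\xi}=\big\{x:\ |x-\xi|\le2t_k,\ \ t_k/2<\max\{d(x),\ell(x)\}\le t_k\big\}.$$

For fixed $k$, the balls $2B_{k\xi}$ have bounded overlap and lie in $\{d<20t_k\}$. The sets $X_{k\xi}$ cover all $x$ for which $B(x,\ell(x))$ meets $\Omega$. They are empty if $t_k<\inf\ell$, so only $O(|\log h|)$ values of $k$ occur.

**LEMMA 4.5.** *Let $y=Sf$, $f\in L^p(\Omega)$, and $M_{k\xi}=\|y\|_{\infty,B_{k\xi}}+t_k^s\|f\|_p$. For $x\in X_{k\xi}$,*

$$|y-I_hy|(x)+[y-I_hy](x)\le C\Big(\frac{\ell(x)}{t_k}\Big)^sM_{k\xi},\qquad|y-\Pi_hy|(x)\le C\frac{\ell(x)}{t_k}M_{k\xi}.\tag{4.10}$$

*Moreover, for all $f\in L^2(\Omega)$,*

$$\|\nabla(y-I_hy)\|_2^2\le C\sum_{k,\xi}\Big(\sup_{X_{k\xi}}\ell^2\Big)\int_{B_{k\xi}}\big(t_k^{-4}y^2+f^2\big)\,dx,\tag{4.11}$$

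*where the sum runs over the nonempty sets $X_{k\xi}$.*

*Proof.* If $d(x)<40\ell(x)$, then $t_k/80\le\ell(x)\le t_k$. In this case, (4.10) follows from (4.4) and the definition of $\Pi_h$. Otherwise $d(x)>t_k/2$, and we use (4.5) together with the interior estimates of Lemma 2.1 on $B(x,d(x))$.

By (4.3), it suffices for (4.11) to bound $\int_{X_{k\xi}}\ell^{-2}[y-I_hy]^2\,dx$ by the corresponding summand. For points of the first kind, use (4.4) with $q=2$ and $|X_{k\xi}|\le Ct_k^n$. By (4.5) and Fubini's theorem, the other points contribute at most

$$C\Big(\sup_{X_{k\xi}}\ell^2\Big)\|D^2y\|_{2,U}^2,\qquad U=B(\xi,3t_k)\cap\{d>t_k/4\}.$$

Cover $U$ by a bounded number of balls of radius $t_k/8$ centered in $U$, and apply (2.5). □

**PROPOSITION 4.6.** *On quasi-uniform meshes, $E_\infty(h)\to0$. If $\Omega$ is of class $\mathcal L$, then also $E_2(h)\le Ch$.*

*Proof.* By (2.6), $M_{k\xi}\le Ct_k^\gamma\|f\|_p$. Since only $t_k\ge h$ occurs, (4.10) gives $\delta_h\le Ch^\gamma\|f\|_p$. Proposition 4.3 proves the first assertion. For the second, (4.11) and (2.7) yield

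$$\|\nabla(y-I_hy)\|_2^2\le Ch^2\sum_{t_k\ge h}(t_k^{-1}+1)\|f\|_2^2\le Ch\|f\|_2^2.$$

This holds for $S$ and $S^*$, so the Aubin–Nitsche argument applies. □

To construct the graded meshes, introduce the nonnegative functions

$$g_{k\xi}=(S+S^*)\big(t_k^{-n}\chi_{2B_{k\xi}}\big).$$

Lemma 2.2 and bounded overlap imply

$$\sum_{\xi\in Z_k}g_{k\xi}\le Ct_k^{2-n}.\tag{4.12}$$

With $p'=p/(p-1)$, define the weights

$$m_{k\xi}=\big(\|g_{k\xi}\|_1+t_k^2\big)^{1/2}\ \text{ if }n=2,\qquad m_{k\xi}=\big(\|g_{k\xi}\|_{p'}+t_k^s\big)^{1/s}\ \text{ if }n=3.$$

In the plane, $\|g_{k\xi}\|_1$ is a constant multiple of the mean of $(S+S^*)1$ over $2B_{k\xi}$. All weights are then determined by this one function.

**LEMMA 4.7.** *Suppose that $n=2$ or that $\Omega$ is of class $\mathcal L$. Then, uniformly in $k$ and $\xi$,*

$$M_{k\xi}\le Cm_{k\xi}^s\|f\|_p,\qquad m_{k\xi}\le Ct_k^{\gamma/2},\qquad\sum_{\xi\in Z_k}m_{k\xi}^n\le C.\tag{4.13}$$

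*Proof.* Write $t=t_k$. Estimate (2.3) on $2B_{k\xi}$ and duality give

$$M_{k\xi}\le C\big(\|g_{k\xi}\|_{p'}+t^s\big)\|f\|_p.$$

If $n=2$, then $g_{k\xi}\le C$ by (4.12) and $1/p'=s/2$, so $\|g_{k\xi}\|_{p'}\le C\|g_{k\xi}\|_1^{s/2}$. This proves the first inequality in both dimensions. By duality and (2.6), $\|g_{k\xi}\|_2\le Ct^\gamma$, which implies the second. For $n=2$, the third follows by integrating (4.12) over $\Omega$ and using $\#Z_k\le Ct^{-2}$.

Let $n=3$. Since $\Gamma$ lies in finitely many Lipschitz surfaces, $\#Z_j\le Ct_j^{-2}$ for all $j$. We estimate $g_\xi=S^*(t^{-3}\chi_{2B_{k\xi}})$; the other summand of $g_{k\xi}$ is treated in the same way. By (4.12),

$$\|g_\xi\|_{p',B(\xi,64t)}\le Ct^{3/p'-1}=Ct^s.$$

The rest of $\Omega$ is covered by the annuli

$$U_{j\xi}=\{x:t_j\le|x-\xi|<2t_j\},\qquad1\le j\le k-6.$$

For $x\in U_{j\xi}$, we have $A^*g_\xi=0$ in $\Omega\cap B(x,t_j/2)$. Thus (2.3) gives

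$$\|g_\xi\|_{p',U_{j\xi}}\le Ct_j^{-3/p}\|g_\xi\|_{1,B(\xi,3t_j)}.$$

Assign to $\xi$ a point $\eta\in Z_j$ with $|\xi-\eta|\le t_j$, and put $w_\eta=S\chi_{B(\eta,4t_j)}$. By duality,

$$\|g_\xi\|_{1,B(\xi,3t_j)}\le t^{-3}\|w_\eta\|_{1,2B_{k\xi}}\le Ct^{-3/2}\|w_\eta\|_{2,2B_{k\xi}}.$$

We square and sum over $\xi$, grouping the points assigned to the same $\eta$. Bounded overlap and (2.7) yield

$$\sum_{\xi\in Z_k}\|g_\xi\|_{1,B(\xi,3t_j)}^2\le Ct^{-3}\sum_{\eta\in Z_j}\int_{\{d<20t\}}w_\eta^2\,dx\le Ct_j^{-2}\,t_j^{3/2}\,t_j^{5/2}=Ct_j^2.$$

Since $p>3$, Minkowski's inequality gives

$$\Big(\sum_{\xi\in Z_k}\big(\|g_\xi\|_{p'}+t^s\big)^2\Big)^{1/2}\le Ct^{s-1}+C\sum_{j\ge1}t_j^{1-3/p}\le C.$$

Hence $\sum_\xi m_{k\xi}^{2s}\le C$. The weights are bounded, and $2s\le3$ because $p\le6$. The third inequality follows. □

We refine only near the balls with large weights. Set

$$\varepsilon=hK|\log h|,\qquad\mathcal A_h=\{(k,\xi):m_{k\xi}\ge\varepsilon\},$$

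and define

$$\ell(x)=\min\Big\{h,\ \min_{(k,\xi)\in\mathcal A_h}\Big(\frac{hk\,t_k}{m_{k\xi}}+\frac{(|x-\xi|-2t_k)^+}K\Big)\Big\}.\tag{4.14}$$

This function depends on $\Omega$, on $A$, and, if $n=3$, on $p$. It does not depend on the other data of (P).

**PROPOSITION 4.8.** *Suppose that $n=2$ or that $\Omega$ is of class $\mathcal L$. Then (4.14) satisfies (iii). For admissible meshes with this size function, there is $\sigma>0$ such that*

$$\#\mathcal T_h\le Ch^{-n},\qquad E_\infty(h)\le Ch^s|\log h|^\sigma,\qquad\|Sf-\Pi_hSf\|_\infty\le Ch\|f\|_p.\tag{4.15}$$

*If $n=2$, then also $E_2(h)\le Ch^2|\log h|^\sigma$.*

*Proof.* By (4.13), every $(k,\xi)\in\mathcal A_h$ satisfies $t_k\ge c\varepsilon^{2/\gamma}$, and hence $k\le C|\log h|$. It follows that (iii) holds with $b=2+2/\gamma$ and that

$$\#\mathcal A_h\le C|\log h|\,\varepsilon^{-n}.$$

To use (4.1), integrate the $(-n)$th power of each expression in the inner minimum of (4.14), first over $B(\xi,4t_k)$ and then over the rest of $\Omega$. This gives

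$$\begin{aligned}\#\mathcal T_h&\le Ch^{-n}+C\sum_{(k,\xi)\in\mathcal A_h}\Big(\frac{m_{k\xi}^n}{h^nk^n}+K^n|\log h|\Big)\\&\le Ch^{-n}\Big(1+\sum_{k\ge1}k^{-n}+|\log h|^{2-n}\Big)\le Ch^{-n}.\end{aligned}$$

For $x\in X_{k\xi}$, definition (4.14) and the inequality $\ell(x)\le t_k$ imply

$$\frac{\ell(x)\,m_{k\xi}}{t_k}\le\begin{cases}hk\le C\varepsilon&\text{if }(k,\xi)\in\mathcal A_h,\\ m_{k\xi}<\varepsilon&\text{otherwise.}\end{cases}\tag{4.16}$$

Together with (4.10) and (4.13), this gives $\delta_h\le C\varepsilon^s\|f\|_p$. Proposition 4.3 proves the bound for $E_\infty(h)$. The same inequalities give, for $y=Sf$,

$$|y-\Pi_hy|(x)\le C\max\big\{hk\,t_k^{\gamma(s-1)/2},\ \varepsilon^s\big\}\|f\|_p\le Ch\|f\|_p,$$

because $s>1$.

Finally, let $n=2$. Positivity of $S$ implies $y^2\le(S1)\,S(f^2)$. By (2.3) with $q=\infty$, we have $S1\le Cm_{k\xi}^2$ on $B_{k\xi}$. Therefore

$$t_k^{-4}\int_{B_{k\xi}}y^2\,dx\le Ct_k^{-2}m_{k\xi}^2\int g_{k\xi}f^2\,dx.$$

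Inserting this into (4.11) and using (4.16) and (4.12), we obtain

$$\|\nabla(y-I_hy)\|_2^2\le C\varepsilon^2|\log h|\,\|f\|_2^2.$$

The Aubin–Nitsche argument gives the bound for $E_2(h)$. □

### 4.3. Convergence of the discrete problems.

From now on, the meshes are either quasi-uniform or those of Proposition 4.8. In both cases, $E_2(h)\le CE_\infty(h)\to0$.

**LEMMA 4.9.** *Uniformly for $u\in U_{ad}$, we have $\|\nabla\varphi_h(u)\|_2\le C$ and*

$$\|y_u-y_h(u)\|_q+\|\varphi_u-\varphi_h(u)\|_q\le CE_q(h),\qquad q\in\{2,\infty\}.\tag{4.17}$$

*On quasi-uniform meshes, for every compact $\omega\subset\Omega$,*

$$\|y_u-y_h(u)\|_{\infty,\omega}+\|\varphi_u-\varphi_h(u)\|_{\infty,\omega}\le C_\omega\big(h+E_2(h)\big).\tag{4.18}$$

*Proof.* Choose $M$ with $\|y_u\|_\infty\le M-1$ on $U_{ad}$, and put $\tilde a(x,y)=a(x,\operatorname{Proj}_{[-M,M]}y)$. Let $y_h$ solve the discrete state equation with $\tilde a$ in place of $a$. Then $y_h=S_hf$, where $f=u-\tilde a(\cdot,y_h)$ is bounded in $L^p(\Omega)$. Hence $\hat y=Sf$ satisfies $\|\hat y-y_h\|_q\le CE_q(h)$.

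Write $\tilde a(\cdot,y_h)-\tilde a(\cdot,y_u)=c\,(y_h-y_u)$ with $0\le c\le C$. Then

$$(A+c)(\hat y-y_u)=c\,(\hat y-y_h),$$

so $\|\hat y-y_u\|_\infty\le CE_2(h)$. In particular, $\|y_h\|_\infty\le M$ for small $h$, and thus $y_h=y_h(u)$. This proves (4.17) for the state. Applying Lemma 4.4 to $\hat y-y_h$ gives (4.18) for the state.

By coercivity, $\varphi_h=\varphi_h(u)$ is bounded in $H_0^1(\Omega)$, which embeds into $L^p(\Omega)$ by our choice of $p$. Put

$$c_h=\partial_ya(\cdot,y_h),\qquad\hat\varphi=S^*\big(\partial_yL(\cdot,y_h)-c_h\varphi_h\big).$$

Then $\|\hat\varphi-\varphi_h\|_q\le CE_q(h)$. The function $r=(A^*+c_h)(\hat\varphi-\varphi_u)$ satisfies

$$|r|\le C(1+\psi_M)|y_h-y_u|+C|\hat\varphi-\varphi_h|.$$

Thus $\|r\|_1\le CE_2(h)$ and $\|r\|_2\le CE_\infty(h)$. Since $|\hat\varphi-\varphi_u|\le S^*|r|$, estimate (4.17) follows.

On quasi-uniform meshes, the local state estimate gives $\|r\|_{2,\omega'}\le C(h+E_2(h))$ on a compact neighborhood $\omega'\subset\Omega$ of $\omega$. Apply (2.3) to $S^*|r|$ on balls in $\omega'$, and Lemma 4.4 to $\hat\varphi-\varphi_h$. This completes (4.18). □

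**THEOREM 4.10.** *If $\bar u$ satisfies (3.2) and (3.3), there are local minima $\bar u_h$ of $(\mathrm P_h)$ with $\|\bar u_h-\bar u\|_2\to0$.*

*Proof.* By (4.17), $J_h\to J$ uniformly on $U_{ad}$. Also $\Pi_h\bar u\to\bar u$ uniformly, because $\bar u$ is Lipschitz with compact support in $\Omega$. Take $\rho$ from Theorem 3.1, and let $\bar u_h$ minimize $J_h$ among the discrete feasible controls with $\|u_h-\bar u\|_2\le\rho$. Comparison with $\Pi_h\bar u$ gives $J(\bar u_h)\le J(\bar u)+o(1)$. Theorem 3.1 implies convergence. The additional constraint is therefore inactive for small $h$. □

### 4.4. Error estimates.

Let $\bar u$ satisfy (3.2) and (3.3), and let $\bar u_h$ be any local minima of $(\mathrm P_h)$ converging to $\bar u$ in $L^2(\Omega)$. By (4.2),

$$\bar u_h=\Psi(\varphi_{\bar u_h}+r_h),\qquad r_h=\Pi_h\bar\varphi_h-\varphi_{\bar u_h}.$$

Poincaré's inequality on the elements and Lemma 4.9 give $\|r_h\|_2\le C(h+E_2(h))$. From Theorem 3.1 and (3.1), we deduce

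$$\|\bar u-\bar u_h\|_2+\|\bar y-y_{\bar u_h}\|_\infty+\|\bar\varphi-\varphi_{\bar u_h}\|_\infty\le C\big(h+E_2(h)\big).\tag{4.19}$$

In addition, (3.2) and (4.2) give the pointwise inequalities

$$|\bar u-\bar u_h|+|\bar\lambda-\bar\lambda_h|\le C|\bar\varphi-\Pi_h\bar\varphi_h|\le C\big(|\bar\varphi-\Pi_h\bar\varphi|+|\Pi_h(\bar\varphi-\bar\varphi_h)|\big).\tag{4.20}$$

We can now prove the main results.

**THEOREM 4.11.** *Let Assumptions 1–3 hold, let $\Omega$ be of class $\mathcal L$, and let the meshes be admissible and quasi-uniform. Suppose that $\bar u$ satisfies (3.2) and (3.3) and that local minima $\bar u_h$ of $(\mathrm P_h)$ converge to $\bar u$ in $L^2(\Omega)$. Then, for small $h$,*

$$\|\bar u-\bar u_h\|_{L^\infty(\Omega)}\le Ch$$

*and, up to null sets,*

$$\{|\bar\varphi|>\mu+Ch\}\subset\{\bar u_h\ne0\}\subset\{|\bar\varphi|>\mu-Ch\}.$$

*The errors in $\bar\lambda$, $\bar y$, and $\bar\varphi$ are $O(h)$ in $L^2(\Omega)$ and in $L^\infty(\omega)$ for every compact $\omega\subset\Omega$.*

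*Proof.* By Proposition 4.6, $E_2(h)\le Ch$. Lemma 4.9 and (4.19) give the assertions for $\bar y$ and $\bar\varphi$, as well as $\|\bar\varphi-\bar\varphi_h\|_\infty\to0$. Since $\|\nabla\bar\varphi_h\|_2\le C$ and $\bar\varphi$ is locally Lipschitz, we obtain

$$\|\bar\varphi-\Pi_h\bar\varphi_h\|_2+\|\bar\varphi-\Pi_h\bar\varphi_h\|_{\infty,\omega}\le C_\omega h.\tag{4.21}$$

By (4.20), this proves the assertions for $\bar\lambda$ and the interior estimate for the control.

Using (2.6), choose $t>0$ such that $|\bar\varphi|\le\mu/2$ on $\{d\le2t\}$. Uniform convergence gives $|\bar\varphi_h|\le\mu$ there for small $h$. Consequently, $|\Pi_h\bar\varphi_h|\le\mu$ on $\{d\le t\}$, and both controls vanish on this set. On the remaining set, use (4.21) with $\omega=\{d\ge t\}$. This proves the global estimate. The inclusions follow in the same way, since $\Psi$ vanishes exactly on $[-\mu,\mu]$. □

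**THEOREM 4.12.** *Let Assumptions 1–3 hold. If $n=3$, suppose also that $\Omega$ is of class $\mathcal L$. Let the meshes be admissible with size function (4.14). Suppose that $\bar u$ satisfies (3.2) and (3.3) and that local minima $\bar u_h$ of $(\mathrm P_h)$ converge to $\bar u$ in $L^2(\Omega)$. Then, for small $h$, we have $\#\mathcal T_h\le Ch^{-n}$ and*

$$\|\bar u-\bar u_h\|_{L^\infty(\Omega)}+\|\bar\lambda-\bar\lambda_h\|_{L^\infty(\Omega)}+\|\bar y-\bar y_h\|_{L^\infty(\Omega)}+\|\bar\varphi-\bar\varphi_h\|_{L^\infty(\Omega)}\le Ch.$$

*In particular, this holds for every bounded simply connected domain in $\mathbb R^2$ and every bounded Lipschitz domain in $\mathbb R^2$ or $\mathbb R^3$.*

*Proof.* The number of elements is bounded in (4.15). Since $s>1$, the same display gives $E_\infty(h)\le Ch$. Estimates (4.17) and (4.19) therefore bound the errors in $\bar y$ and $\bar\varphi$. As $A^*\bar\varphi\in L^p(\Omega)$, the last inequality of (4.15), applied to $S^*$, gives $\|\bar\varphi-\Pi_h\bar\varphi\|_\infty\le Ch$. We conclude by (4.20). □

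*Remark 4.13.* With $N=\#\mathcal T_h$, both theorems bound the control error by $CN^{-1/n}$. On admissible meshes, this order is optimal whenever $\bar u\ne0$. Indeed, $\bar u$ is of class $C^1$ and not locally constant on the open set $\{0<|\bar u|<\min\{-\alpha,\beta\}\}$. Some directional derivative is therefore bounded away from zero on a ball. For small $h$, this ball contains an element of measure at least $c/N$. By (i), the oscillation of $\bar u$ on that element is at least $cN^{-1/n}$.

*Remark 4.14.* The hypothesis $\mu>0$ is essential in Theorem 4.11. For $\mu=0$, we have $\bar u=-\bar\varphi/\nu$ near $\Gamma$. If $A=-\Delta$ on an L-shaped domain and $\bar\varphi$ contains the leading corner singularity, then $\bar u$ varies by an amount of order $h^{2/3}$ on elements of size $h$ at that corner.

## 5. Variational discretization of (P).

Following Hinze [19], we now leave the controls undiscretized and consider

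$$\min_{u\in U_{ad}}J_h(u).\tag{Q$_h$}$$

A local minimum and its subgradient satisfy

$$\bar u_h=\Psi(\bar\varphi_h),\qquad\bar\lambda_h=\operatorname{Proj}_{[-1,1]}(-\bar\varphi_h/\mu).\tag{5.1}$$

Theorem 4.10 holds for $(\mathrm Q_h)$, with $\bar u$ itself as the comparison control in the proof. Let $e_q(h)$ denote the sum of the $L^q(\Omega)$ errors in control, subgradient, state, and adjoint state.

**THEOREM 5.1.** *Let the data, the domain, the meshes, and $\bar u$ be as in Theorem 4.12. If local minima $\bar u_h$ of $(\mathrm Q_h)$ converge to $\bar u$ in $L^2(\Omega)$, then for some $\sigma>0$ and all small $h$*

$$e_\infty(h)\le Ch^{2-2/\bar p}|\log h|^\sigma,\qquad e_2(h)\le Ch^2|\log h|^\sigma\qquad\text{if }n=2,$$

$$e_\infty(h)\le Ch^{\min\{2-3/\bar p,\ 3/2\}}|\log h|^\sigma\qquad\text{if }n=3.$$

*Proof.* Apply Theorem 3.1 with $r=\bar\varphi_h-\varphi_{\bar u_h}$. By (4.17), this gives $\|\bar u-\bar u_h\|_2\le CE_2(h)$. Estimates (3.1) and (4.17) bound the $L^q$ errors in state and adjoint state by $CE_q(h)$. Formulas (3.2) and (5.1) then give $e_q(h)\le CE_q(h)$ for $q\in\{2,\infty\}$. Proposition 4.8 completes the proof. □

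In the plane, these are the powers of $h$ obtained in [9, Theorem 5.1]. For the convex domains treated there, that theorem remains sharper than Theorem 5.1 above in the logarithmic factors and, if $n=3$, in the $L^2$ order and in the case $\bar p>6$.

## 6. Examples.

We finally show that class $\mathcal L$ cannot be replaced by condition (2.2) alone, either in Theorem 4.11 or in the three-dimensional case of Theorem 4.12. Throughout this section, $A=-\Delta$. The following lower bound shows that a boundary layer estimate such as Lemma 2.3 is needed for order $h$ on general quasi-uniform meshes.

**PROPOSITION 6.1.** *Let $\Omega$ be connected with thick complement. Let $0\le\psi\in C_c^\infty(\Omega)$, $\psi\ne0$, and $w=S\psi$. There are a strictly convex problem (P) satisfying Assumptions 1–3 and (3.3), and a quasi-uniform admissible family of meshes, such that the solutions of (P) and $(\mathrm P_h)$ satisfy, for small $h$,*

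$$\|\psi\|_1\|\bar u-\bar u_h\|_\infty\ge\int_{\{d<h/2\}}|\nabla w|^2\,dx-Ch.$$

*Proof.* Take

$$a=0,\quad L(x,y)=-\psi(x)y,\quad\nu=1,\quad\mu=\tfrac12\min_{\operatorname{supp}\psi}w,\quad\beta=-\alpha=1+\|w\|_\infty.$$

Then $F''(u)v^2=\|v\|_2^2$, $\bar\varphi=-w$, and $\bar\varphi_h=-w_h$, where $w_h=S_h\psi$. From a uniform triangulation of $\mathbb R^n$ with diameter $h/2$, keep the elements on which $d\ge h/2$. These meshes are admissible with $\ell\equiv h$.

By Proposition 4.6, $w_h\to w$ uniformly. Hence $\bar u=w-\mu$ and $\bar u_h=\Pi_hw_h-\mu$ on $\operatorname{supp}\psi$ for small $h$. Galerkin orthogonality gives

$$(\psi,\bar u-\bar u_h)=\|\nabla(w-w_h)\|_2^2+(\psi,w_h-\Pi_hw_h).$$

The last term is $O(h)$, and $w_h$ vanishes on $\{d<h/2\}$. □

### 6.1. A plane domain on which order $h$ fails without grading.

Let $\Sigma\subset[0,1]\times\{0\}$ be the symmetric self-similar Cantor set with two pieces and dimension $\vartheta\in(0,1/4)$. It has positive logarithmic capacity. By self-similarity, the domain $\Omega_0=B(0,4)\setminus\Sigma$ has a thick complement. The $t$-neighborhood $\Sigma_t$ of $\Sigma$ has area at most $Ct^{2-\vartheta}$.

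Take $w$ as in Proposition 6.1 for $\Omega_0$. This function is continuous, positive in $\Omega_0$, and zero on $\Sigma$. Near $\Sigma$, it is harmonic off $\Sigma$ and therefore subharmonic. Its Laplacian there is a nonnegative measure $\mathfrak m$ carried by $\Sigma$. The strong maximum principle shows that $\mathfrak m\ne0$.

For small $t$, choose $\zeta\in C_c^\infty(\Sigma_t)$ with $\zeta=1$ on $\Sigma$ and $|\nabla\zeta|\le C/t$. Then

$$0<\mathfrak m(\Sigma)=-(\nabla w,\nabla\zeta)\le Ct^{-\vartheta/2}\|\nabla w\|_{2,\Sigma_t}.\tag{6.1}$$

On the meshes of Proposition 6.1, we obtain

$$\|\bar u-\bar u_h\|_\infty\ge ch^\vartheta,$$

where $\vartheta$ can be arbitrarily small. For the same problem, Theorem 4.12 gives order $h$ with $O(h^{-2})$ elements.

### 6.2. A three-dimensional domain on which shape regular grading is insufficient.

The cylinder $\Omega=\Omega_0\times(0,1)$ has a thick complement, as one sees by integrating the plane capacity estimate over horizontal sections. With $w$ as above, put

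$$\bar y(x',x_3)=w(x')\sin(\pi x_3).$$

This function belongs to $H_0^1(\Omega)$ and has bounded Laplacian in $\Omega$. For $a(x,y)=\Delta\bar y(x)$ and $L=0$, the optimal control is zero, condition (3.3) holds, and $\bar y$ is the optimal state.

Caccioppoli's inequality gives

$$\|\nabla w\|_{2,\Sigma_t}\le Ct^{-\vartheta/2}\sup_{\Sigma_{2t}}w.$$

By (6.1), for every small $t$ there are $x'\in\Omega_0$ and $\xi'\in\Sigma$ with $|x'-\xi'|\le2t$ and $w(x')\ge ct^\vartheta$.

Consider any triangulation of a set $\Omega_h\subset\Omega$ with $N$ elements and a fixed shape regularity constant. Let $z_h\in Y_h$, and suppose that $\|\bar y-z_h\|_\infty\le e$ with $e>0$ small. Choose $t=C_1e^{1/\vartheta}$, where $C_1$ is a sufficiently large constant. For each $x_3\in[1/4,3/4]$, the function $z_h$ changes by at least $ct^\vartheta$ between $(\xi',x_3)$ and $(x',x_3)$. Thus $|\nabla z_h|\ge ct^{\vartheta-1}$ on some element meeting this segment. Since $z_h$ is bounded, shape regularity shows that this element has diameter at most $Ct^{1-\vartheta}$.

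The projections of these elements onto the $x_3$ axis cover $[1/4,3/4]$. Hence $N\ge ct^{\vartheta-1}$, and consequently

$$\inf_{z_h\in Y_h}\|\bar y-z_h\|_\infty\ge cN^{-\vartheta/(1-\vartheta)}.$$

Since $\vartheta/(1-\vartheta)<1/3$, the conclusion of Theorem 4.12 fails on this domain for every shape regular family of inner triangulations with $O(h^{-3})$ elements.
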